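# Determining Every Rigid Body Pose from the Fewest Ranges: Five in the Plane and Nine in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranging between tags on a robot and fixed anchors can serve as a stand-alone pose sensor only if different poses produce different ranges. The known minimal counts, four ranges in the plane and seven in space, guarantee this only for generic poses. We find the exact count for *every* pose, when anchor and tag positions are known and may be chosen freely. It is five for SE(2) and nine for SE(3). In space it rises to ten if the anchors must be coplanar, and to eleven if the guarantee must survive small independent perturbations of all link endpoints. The spatial lower bounds rest on equivariant topology, and the minimal designs are explicit. For our five-range and nine-range designs, we give closed-form initial estimates. Under repeated ranging with Gaussian noise, a fixed number of Gauss-Newton steps makes them asymptotically efficient at every pose with nonzero ranges.

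## I. INTRODUCTION

### A. Background

Rigid body localization (RBL) recovers the position and orientation of a body from distances between onboard tags and fixed anchors. Jiang et al. [1] showed that Ultra-Wideband (UWB) ranges alone give a fast, asymptotically efficient planar pose estimator. They also point to a practical limit: the update frequency falls as sensors are added. Each tag-anchor link uses channel time, so one wants few links. However, a stand-alone sensor has no odometry with which to resolve an ambiguity, so the links must distinguish all poses.

This work determines how few links can do so.

### B. Related Work on Range-Only Observability

RBL methods commonly let every tag range with every anchor [1], [2]. Trilaterating the tags then determines every pose from six ranges in the plane and twelve in space.

Smaller counts are known for generic poses. Six spatial ranges can leave 40 real solutions [3]. Generically, seven ranges give uniqueness in space and four in the plane; see [4] and its references, and [5] for algorithms. These results allow exceptional ambiguous poses.

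The same geometry describes Gough-Stewart platforms. There, extra sensors are used to make the forward kinematics unique, and extra legs to shrink the singular set [6], [7]. To our knowledge, the least number that removes all ambiguities or all singularities has not been determined. The analogous question in phase retrieval is delicate, since special designs can beat the dimension count [8].

We use several known ideas. Squared ranges are linear in sixteen functions of the pose [4], [9]. Theorem 1 is a rigid-body form of the averaging principle for frameworks [10], [11]. The twisted-pair symmetry of essential matrices is classical [12]. Lemma 3(a) reflects the known integral cohomology of the space of unordered pairs in SO(3) [13]. The proof of Lemma 3(b) uses framed zero sets as in [14], and is related in spirit to the crossing rule [15]. The two-step estimation scheme follows [1].

### C. Contributions

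(i) We prove the last five rows of the following table of exact minimal counts. The main result is the number nine.

| Requirement | Plane | Space |
|---|---|---|
| Generic pose (known) | 4 | 7 |
| Every pose in a large ball, regular anchor geometry (Theorem 4) | 4 | 8 |
| **Every pose** | **5** | **9** |
| Every pose, coplanar anchors | n/a | 10 |
| Every pose, for an open set of designs | 6 | 11 |
| Every pose, for almost every design | 6 | 12 |

(ii) We show that a design distinguishes all poses if and only if it has no singular pose.

(iii) We give asymptotically efficient estimators for our five-link and nine-link designs, with cost linear in the number of measurements.

Section II formulates the problem, Section III states the counts, and Section IV gives the estimators. Section V concludes. The proofs are in the appendices.

**Notations:** Superscripts index anchors and tags, and subscripts index their coordinates. The $e_i$ are the standard basis vectors, and $[\omega]_\times x=\omega\times x$. A pose $X=(R,t)$ acts by $Xs=Rs+t$.

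## II. RIGID BODY LOCALIZATION

### A. Range Measurement Model

Let $d\in\{2,3\}$. A *design* is a list of $m$ *links* $(a^k,s^k)\in\mathbb R^d\times\mathbb R^d$. The anchor $a^k$ is given in the global frame and the tag $s^k$ in the body frame. Links may share anchors or tags. Put
$$\rho_k(X)=\|a^k-Rs^k-t\|,\qquad \Phi(X)=(\rho_1^2,\dots,\rho_m^2).$$

**Definition 1.** A design is *observable* if $\Phi$ is injective on $\mathrm{SE}(d)$. A pose is *singular* if the differential of $\Phi$ is not injective there.

Observability is unchanged by moving either frame. It is also unchanged by exchanging anchors and tags, because $\|a-Xs\|=\|s-X^{-1}a\|$.

**Remark 1.** By this exchange, two anchors ranging with three non-collinear tags are observable in the plane. The condition of three non-collinear anchors and two tags in [1, Appendix A] is therefore sufficient but not necessary.

### B. Assumptions

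Anchor and tag positions are known throughout. The following is used only in Section IV.

**Assumption 1.** The true pose $X^o$ is fixed and all $\rho_k(X^o)>0$. Each link is measured $T$ times, with independent additive errors $\mathcal N(0,\sigma_k^2)$ and known $\sigma_k>0$.

Under this assumption, $X^o$ is singular exactly when its Fisher information matrix is singular.

### C. Linear Formulation

**Theorem 1.** A design is observable if and only if it has no singular pose. Every neighborhood of a singular pose contains two distinct poses with equal ranges.

A *form* is a function
$$B(a,s)=a^\top Ks+\beta\cdot a+\gamma\cdot s+\delta .$$
For $d=3$, the forms make up a space of dimension 16. For $d=2$ we require $K$ to be a multiple of a rotation, which leaves dimension 7. Let $L$ be the space of forms vanishing on all links. Let $L_0\subset L$ consist of those with $K=0$, and let $L_1$ be the space of matrices $K$ occurring in $L$.

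Call a form *singular* if it equals $(a-Xs)\cdot\xi(Xs)$ for a pose $X$ and a nonzero rigid velocity field $\xi$. By Theorem 1, **a design is observable exactly when $L$ contains no singular form.** For $d=3$ and $\xi(p)=\omega\times p+v$, the coefficients are
$$K=[\omega]_\times R,\quad \beta=\omega\times t+v,\quad \gamma=-R^\top v,\quad \delta=-v\cdot t. \tag{1}$$
In particular,
$$\beta\cdot\omega+\gamma\cdot R^\top\omega=0. \tag{2}$$
The matrices $[u]_\times R$ with $\|u\|=1$ are exactly those with singular values $1,1,0$ [12].

**Lemma 1.** (a) A form with $K=0$ is singular if and only if $\|\beta\|=\|\gamma\|\neq0$.

(b) Let $d=3$ and $K=[u]_\times R$ with $\|u\|=1$. Put $u'=R^\top u$ and
$$\varphi=\beta\cdot u+\gamma\cdot u',\qquad h=\gamma\cdot u',\qquad \psi=\delta-\beta^\top K\gamma .$$
If $\varphi=0$, and either $h\ne0$ or $\psi=0$, then the form is singular.

Both statements are proved in Appendix A.

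## III. MINIMAL OBSERVABLE DESIGNS

### A. The Exact Counts

**Theorem 2.** The least number of links in an observable design is five for $d=2$ and nine for $d=3$. Among spatial designs with coplanar anchors, it is ten.

The proof is given in Appendices B–E. By Theorem 1, nine is also the least number of legs of a Gough-Stewart platform with no singular pose in $\mathrm{SE}(3)$, when collisions and joint limits are ignored.

**Example 1 (five links).** Identify $\mathbb R^2$ with $\mathbb C$. With $\zeta=e^{2\pi i/5}$ and $\lambda>1$, take $s^k=\zeta^k$ and $a^k=\lambda\zeta^{-k}$ for $k=1,\dots,5$. These are two regular pentagons matched in opposite cyclic order.

**Example 2 (nine links).**

| $k$ | tag $s^k$ | anchor $a^k$ |
|---|---|---|
| 1 | (0, 5, 1) | (10, 10, 4) |
| 2 | (−5, 5, 1) | (0, 10, 4) |
| 3 | (0, 5, −1) | (−10, 10, −4) |
| 4 | (2, 2, 2) | (12, 4, 8) |
| 5 | (−6, 2, 2) | (−4, 4, 8) |
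| 6 | (−2, 2, −2) | (−12, 4, −8) |
| 7 | (1, 1, 3) | (8, 2, 12) |
| 8 | (−4, 1, 3) | (−2, 2, 12) |
| 9 | (−1, 1, −3) | (−8, 2, −12) |

**Example 3 (ten links, four coplanar anchors).** For $j=0,1,2,3$, the anchor $(j,j^2,0)$ ranges with the tag $(2j,0,0)$. For $j\le2$, it also ranges with $(2j,1,0)$ and $(2j,0,1)$.

### B. Perturbed and Random Designs

We regard a design as a point of $\mathbb R^{2dm}$, so all link endpoints vary independently.

**Theorem 3.** (a) For $m\ge d(d+1)$, almost every design is observable.

(b) For $(d,m)=(2,5)$, $(3,9)$ and $(3,10)$, the observable designs have measure zero.

(c) For $(d,m)=(3,11)$, both the observable and the unobservable designs contain nonempty open sets.

The proof is given in Appendix F. Part (a) is the usual dimension count.

**Remark 2.** Part (b) concerns the whole unbounded group. An injective immersion remains one on a compact set under small $C^1$ perturbations. Hence, on any prescribed bounded workspace, Examples 1–3 tolerate sufficiently small known displacements of the sensors.

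### C. Bounded Workspaces

Call a design *$(b,\mu)$-regular*, with $b,\mu>0$, if
$$\|s^k\|\le b,\qquad \|a^k\|\ge 2b/\mu,\qquad \frac1m\sum_k n^k(n^k)^\top\succeq\mu^2I,\quad\text{where } n^k=\frac{a^k}{\|a^k\|}.$$
Seen from the origin, the anchors are then well spread and not too close.

**Theorem 4.** Let $m_2=4$ and $m_3=8$.

(a) Every $(b,\mu)$-regular design with fewer than $m_d$ links has a singular pose with $\|t\|\le2b/\mu$.

(b) There is $\mu_0>0$ such that, for all $b,b'>0$ and $0<\mu\le\mu_0$, some $(b,\mu)$-regular design with $m_d$ links makes $\Phi$ an injective immersion on $\{(R,t):\|t\|\le b'\}$.

The proof is given in Appendix G. With seven spatial links, ambiguous poses thus occur near every point from which the anchor geometry is regular.

## IV. EFFICIENT POSE ESTIMATORS

Let $\bar\rho_k$ be the average of the $T$ measurements of link $k$. The maximum likelihood estimate $\hat X_{\rm ML}$ minimizes
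$$\sum_k(\bar\rho_k-\rho_k(X))^2/\sigma_k^2. \tag{3}$$

### A. The Five-Link Design

Write the rotation as $e^{i\theta}$. In Example 1,
$$\rho_k^2=\lambda^2+1+|t|^2-2\operatorname{Re}\big(\lambda e^{i\theta}\zeta^{2k}\big)-2\operatorname{Re}\big((\lambda t-e^{i\theta}\bar t)\zeta^k\big).$$
The Fourier coefficients $c_j=\frac15\sum_k\rho_k^2\zeta^{-jk}$ therefore give
$$e^{i\theta}=-c_2/|c_2|,\qquad t=-\frac{\lambda c_1+e^{i\theta}\bar c_1}{\lambda^2-1}. \tag{4}$$
The estimator evaluates (4) at $\bar\rho$ and takes one Gauss-Newton step on (3).

### B. The Nine-Link Design

Let $q=(q_0,\dots,q_3)$ be a unit quaternion for $R$. Appendix H shows that, in Example 2, the three quantities
$$q_0q_3=\alpha,\qquad q_1q_2=\alpha',\qquad 3q_1^2-q_2^2-2q_3^2=\eta \tag{5}$$
are fixed affine functions of $\Phi$. Put $x=q_0^2$ and $y=q_2^2$. Then $\sum q_i^2=1$ gives $5q_1^2=2+\eta-2x-y$ and $5q_3^2=3-\eta-3x-4y$. Thus (5) reduces to intersecting two conics,
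$$x(3-\eta-3x-4y)=5\alpha^2,\qquad y(2+\eta-2x-y)=5\alpha'^2,$$
which can be done by radicals.

**Algorithm 1.**

1. Evaluate $\alpha,\alpha',\eta$ with $\bar\rho_k^2$ in place of $\rho_k^2$.
2. Find the at most 16 complex solutions of (5) and $\sum q_i^2=1$. Normalize their real parts to obtain candidate rotations $R$.
3. For each $R$, put $y^k=a^k-Rs^k$. Fit $\bar\rho_k^2-\|y^k\|^2=c-2y^k\cdot t$ by linear least squares in $(c,t)$.
4. Keep the candidate with the smallest cost (3), and take five Gauss-Newton steps.

### C. Statistical Efficiency

**Theorem 5.** Let Assumption 1 hold for an observable design. The Fisher information $F$ of one ranging round is invertible and, in local coordinates,
$$\sqrt T(\hat X_{\rm ML}-X^o)\xrightarrow{D}\mathcal N(0,F^{-1}).$$
For Examples 1 and 2, the estimators above satisfy $\hat X-\hat X_{\rm ML}=O_p(1/T)$, so they have the same limit.

The proof is given in Appendix H.

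## V. CONCLUSION AND FUTURE WORK

With suitably placed sensors, five ranges determine every planar pose and nine determine every spatial pose. No placement does so with fewer. The designs were chosen to make the proofs checkable by hand. We have not optimized their Cramér-Rao bounds or tested them on hardware. Finding the best-conditioned minimal designs is a natural next step.

## APPENDIX A: PROOFS OF THEOREM 1 AND LEMMA 1

*Theorem 1.* For a suitable origin, any $g\in\mathrm{SE}(d)$ is $p\mapsto Qp+c$ with $Qc=c$. Expanding gives
$$\|a-gp\|^2-\|a-g^{-1}p\|^2=-2(a-p)\cdot\xi_g(p),\qquad \xi_g(p)=(Q-Q^\top)p+2c .$$
The rigid velocity field $\xi_g$ is zero if and only if $g^2$ is the identity.

Suppose $\Phi(X)=\Phi(Y)$ with $X\neq Y$. Choose $g$ with $g^2=YX^{-1}$ and put $Z=gX$. The identity, with $p=Zs^k$, shows that $Z$ is singular.

Conversely, let $Z$ be singular with velocity field $\xi$. For a suitable origin, $\xi(p)=\Omega p+c'$ with $\Omega$ skew and $\Omega c'=0$. For small $\epsilon>0$, we therefore have $\epsilon\xi=\xi_g$ for some $g$ near the identity. The distinct poses $gZ$ and $g^{-1}Z$ have equal ranges. ∎

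*Lemma 1.* For a pure translation, $\beta=v$ and $\gamma=-R^\top v$, while $\delta=-v\cdot t$ is arbitrary. This gives (a).

For (b), put $\omega=u$, $v=-R\gamma$ and $t=(\beta+R\gamma)\times u+\lambda u$. Since $\varphi=0$, we have $u\times t+v=\beta$. Also $-v\cdot t=\beta^\top K\gamma+\lambda h$, which equals $\delta$ for some $\lambda$. Hence (1) holds. ∎

## APPENDIX B: THE PLANAR COUNT

Formula (4) shows that Example 1 is observable.

A planar velocity field that is not a translation is a rotation about a point. The singular forms with $K\neq0$ are therefore the forms $(a-c)^\top K(s-c')$, with $c,c'$ arbitrary. Equivalently, they are the forms with $K\ne0$ and
$$\delta\det K=\beta^\top K\gamma. \tag{6}$$

Let $m\le4$, so $\dim L\ge3$. Translate the frames so that the first link is $(0,0)$. Then $\delta=0$ on $L$. There are nonzero $B,B'\in L$ with $\beta(B)=0$ and $\gamma(B')=0$. If either has $K\ne0$, it is singular by (6). Otherwise a combination of them is singular by Lemma 1(a). ∎

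## APPENDIX C: THE SPATIAL DESIGNS ARE OBSERVABLE

**Lemma 2.** Suppose $K=[\omega]_\times R\neq0$ satisfies
$$K_{12}=K_{21}=K_{13}+2K_{31}=3K_{11}-K_{22}-2K_{33}=0. \tag{7}$$
Then $K$ has zero diagonal.

*Proof.* The rotation $R(q)$ is linear in $qq^\top$, and $K$ is tangent to SO(3) at $R$. So $K$ is the image, under the same linear map, of $G=qw^\top+wq^\top$ for some nonzero $w\perp q$. This matrix has trace zero, one positive eigenvalue and one negative eigenvalue. With $g_i=G_{ii}$,
$$K_{11}=g_0+g_1-g_2-g_3,\quad K_{22}=g_0-g_1+g_2-g_3,\quad K_{33}=g_0-g_1-g_2+g_3,$$
$$K_{12},K_{21}=2(G_{12}\mp G_{03}),\qquad K_{13},K_{31}=2(G_{13}\pm G_{02}).$$
Thus (7) and the trace condition give
$$G_{03}=G_{12}=0,\quad G_{02}=3G_{13},\quad 5g_1=-2g_0-g_2,\quad 5g_3=-3g_0-4g_2 .$$

No principal $2\times2$ block of $G$ is definite, so $g_0g_3\le0$ and $g_1g_2\le0$. If $g_0g_2<0$, these give $3|g_0|\ge4|g_2|\ge8|g_0|$, which is impossible. Replacing $G$ by $-G$ if needed, we may assume $g_0,g_2\ge0$.

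Suppose they are not both zero. Then $g_1,g_3<0$ and $9g_1g_3>g_0g_2$. The principal minors on $\{0,2,3\}$ and $\{1,2,3\}$ vanish:
$$g_0(g_2g_3-G_{23}^2)=g_3G_{02}^2,\qquad g_1(g_2g_3-G_{23}^2)=g_2G_{13}^2 .$$
Hence $(9g_1g_3-g_0g_2)G_{13}^2=0$, so $G_{13}=G_{02}=0$. Now $G$ is block diagonal on $\{0,1\}$ and $\{2,3\}$. Both blocks are nonzero and at least one has negative determinant. So $\operatorname{rank}G\ge3$, a contradiction. Therefore all $g_i$ vanish. ∎

*Example 2.* Substitution shows that these seven independent forms vanish on all nine links:
$$\begin{aligned}
&b_1=a_2-2s_2,\qquad b_2=a_3-4s_3,\qquad B_0=a_3s_2-2a_2s_3,\\
&B_1=a_2s_3-a_1+2s_1,\qquad B_2=2a_1s_3-a_3s_1+4s_2-40,\\
&B_3=2a_2s_2-a_3s_3-32s_2+64,\qquad B_4=a_1s_1+3a_2s_2-34s_2+20 .
\end{aligned}$$

To see that they span $L$, note that $a=(2s_1+2s_2s_3,\,2s_2,\,4s_3)$ on the links. The restrictions of forms thus include
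$$1,\ s_2,\ s_3^2;\qquad s_3,\ s_2s_3,\ s_2^2s_3;\qquad s_1,\ s_1s_2,\ s_1s_3 .$$
Suppose a combination of these vanishes on the links. Take differences within the link pairs $(1,2)$, $(4,5)$, $(7,8)$. The last three coefficients vanish because the points $(5,1),(2,2),(1,3)$ are not collinear. Next separate the parts even and odd in $s_3$. The first three coefficients vanish because $(5,1),(2,4),(1,9)$ are not collinear. The middle three vanish by a Vandermonde determinant. Hence $\dim L=7$.

A form $B=\alpha_1b_1+\alpha_2b_2+\sum c_iB_i$ has
$$K=\begin{pmatrix}c_4&0&2c_2\\0&2c_3+3c_4&c_1-2c_0\\-c_2&c_0&-c_3\end{pmatrix}, \tag{8}$$
which is the general solution of (7). If $K=0$ and $B\neq0$, then $\|\gamma\|>\|\beta\|$, so $B$ is not singular.

Suppose $K=[\omega]_\times R\ne0$. We show that (2) fails. By Lemma 2, $c_3=c_4=0$. Put
$$U=(2c_0-c_1,\,2c_2,\,0),\qquad U'=(c_0,\,c_2,\,0).$$
The cofactor matrix of (8) is $UU'^\top$, and its singular values are $\|U\|,\|U'\|,0$. For $[\omega]_\times R$, these are $\omega(R^\top\omega)^\top$ and $\|\omega\|,\|\omega\|,0$. So $(U,U')=\pm(\omega,R^\top\omega)$. Direct evaluation gives
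$$\beta\cdot U+\gamma\cdot U'=c_1^2+4c_2^2 .$$
If this were zero, then $\|U\|=2\|U'\|$, a contradiction. ∎

*Example 3.* The ten functions $1,j,j^2,j^3$, $(1,j,j^2)s_2$ and $(1,j,j^2)s_3$ are restrictions of forms, and are independent on the links. So $\dim L=6$, and $L$ consists of the forms
$$c(a_1s_1-2a_2)+\alpha(2a_1-s_1)+a_3(y\cdot s+\alpha').$$
A nonzero such form with $K=0$ has $\|\beta\|>\|\gamma\|$. If $K=ce_1e_1^\top+e_3y^\top$ equals $[\omega]_\times R\neq0$, it has rank two. Then $c\neq0$, $\omega\parallel e_2$ and $R^\top\omega\perp e_1$. The left side of (2) is $-2c\omega_2\neq0$. ∎

## APPENDIX D: A TOPOLOGICAL LEMMA

Let $V\subset\mathbb R^8$ be the manifold of orthonormal pairs $z=(q,q')$ of quaternions. Put
$$u=q'\bar q\in S^2,\qquad R=R(q),\qquad u'=R^\top u,\qquad K=[u]_\times R .$$
The coordinates $(q,u)$ identify $V$ with $S^3\times S^2$.

Let $J(q,q')=(q',-q)$, $r=e^{\pi J/2}=J$ and $\kappa(q,q')=(q,-q')$. The maps $r,\kappa$ generate a dihedral group $\mathbb D$ of order 8, which acts freely on $V$. The map $r$ composes $R$ with the half-turn about $u$. Therefore
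$$r:(K,u,u')\mapsto(-K,u,u'),\qquad \kappa:(K,u,u')\mapsto(-K,-u,-u').$$
Call $f$ *odd* if $f\circ r=f\circ\kappa=-f$. Call $g$ *twisted* if $g\circ r=-g$ and $g\circ\kappa=g$.

**Lemma 3.** (a) Every continuous odd map $V\to\mathbb R^4$ has infinitely many zeros.

(b) A continuous odd map $f:V\to\mathbb R^3$ and a continuous twisted function $g:V\to\mathbb R$ have a common zero.

*Proof.* These maps are sections of rank-four bundles over the closed 5-manifold $M=V/\mathbb D$, whose fundamental group is $\mathbb D$.

**Model sections.** Define the odd map
$$f^*=K^\top e_3+u_3K_{11}u'=R^\top(e_3\times u+u_3K_{11}u).$$
Use $(f^*,K_{12})$ for (a) and $(f^*,u_3K_{12})$ for (b). Both vanish exactly where $u_1=u_2=K_{11}=K_{12}=0$, that is, where $u=\pm e_3$ and $Re_3=\pm e_2$.

This set consists of four circles. Each is an orbit of $e^{\theta J'}$, where $J'$ multiplies $q$ and $q'$ on the right by the quaternion $\mathbf k$. Along each circle, the differential of either model is
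$$\operatorname{diag}(R^\top,1)\;E\;\mathrm d(u_1,u_2,K_{11},K_{12}), \tag{9}$$
with $E$ constant and invertible. For $u=\pm e_3$, the first row of $K$ is, up to sign, the second row of $R$. So the four differentials are independent, and the zeros are transversal.

The group $\mathbb D$ permutes the circles transitively, and $e^{\pi J'}=-I=r^2$. The zero set in $M$ is therefore one circle $\Gamma$, representing $r^2\in\pi_1(M)$.

**Part (a).** The bundle is orientable. Its Euler class in $H^4(M;\mathbb Z)$ is Poincaré dual to $[\Gamma]\in H_1(M;\mathbb Z^w)$. Here $w$ is the orientation character of $M$, with $w(r)=1$ and $w(\kappa)=-1$.

The map $c(r^j\kappa^i)=j\bmod4$ satisfies $c(xy)=c(x)+w(x)c(y)$. It defines a class in $H^1(M;\mathbb Z_4^w)$ whose value on $\Gamma$ is $2\neq0$. So the Euler class is nonzero. If a section had a finite zero set $P$, the Euler class would come from $H^4(M,M\setminus P;\mathbb Z)=0$. This proves (a).

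**Part (b).** Suppose $(f,g)$ has no zero. We may assume it is smooth. By transversality, there is a smooth homotopy of sections $(f_\lambda,g_\lambda)$, $1\le\lambda\le2$, that is transversal to zero, equals the model near $\lambda=1$, and equals $(f,g)$ near $\lambda=2$.

For $x=(q,q')\in\mathbb R^{4\times2}$ of rank two, let $z\in V$ be its polar factor and $\lambda=\|x\|/\sqrt2$. For $1\le\lambda\le2$, set
$$H(x)=\big(q\cdot q',\ f_\lambda(z),\ \|q\|^2-\|q'\|^2,\ g_\lambda(z)\big)\in\mathbb R^6 .$$
Then $H(\alpha x)=\sigma(\alpha)H(x)$ for $\alpha\in\mathbb D$, where $\sigma(r)=-I_6$ and $\sigma(\kappa)=\operatorname{diag}(-I_4,I_2)$.

Zero is a regular value, and $H^{-1}(0)/\mathbb D$ is a compact surface with boundary $\Gamma$. Let $\Sigma$ be the component containing $\Gamma$. It is orientable, because every $\alpha$ and $\sigma(\alpha)$ has determinant one. Since $\Sigma$ has a boundary, it carries two everywhere independent tangent fields.

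On the universal cover $\tilde\Sigma$, these two fields and the six gradients of $H$ form the columns of an invertible matrix $A$. Choose the fields so that $\det A>0$. Extending $\sigma$ by $I_2$ on the first two columns, we have
$$A(\alpha y)=\alpha A(y)\sigma(\alpha)^{-1},$$
where a deck transformation $\alpha$ acts on the right side through its image in $\mathbb D$.

Lift $A$ to a map $\tilde A$ into the universal double cover of $\mathrm{GL}_8^+$, which contains $\mathrm{Spin}(8)$. Below, $\exp$ is taken in this cover. Let $\partial$ be the deck transformation along a lift of the boundary, and let $y$ lie on that lift. We compute $\tilde A(\partial y)$ in two ways.

*First computation.* For each $\alpha$, the displayed identity lifts, with suitable lifts of $\alpha$ and $\sigma(\alpha)$. The element $\partial$ is a product of commutators and has image $r^2$. Commutators of lifts do not depend on the lifts chosen.

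The lifts of $\sigma(r)$ and $\sigma(\kappa)$ are Clifford products of six basis vectors and of four of those six. They commute. The action of $\mathbb D$ on $\mathbb R^8$ lifts to a homomorphism: take $\tilde r=\exp(\pi J/2)$, and let $\tilde\kappa$ be the product of the four negated basis vectors. Then $\tilde r^4=\tilde\kappa^2=1$ and $\tilde\kappa\tilde r\tilde\kappa^{-1}=\tilde r^{-1}$. Consequently,
$$\tilde A(\partial y)=\exp(\pi J)\,\tilde A(y). \tag{10}$$

*Second computation.* Follow the boundary along $x(\theta)=e^{\theta J'}x(0)$, $0\le\theta\le\pi$. Then
$$A(\theta)=e^{\theta J'}A(0)\operatorname{diag}\big(C_0(\theta),C(\theta)^\top\big),$$
where $C_0$ and $C$ are loops based at the identity.

The loop $C_0$ compares the two tangent fields with the boundary frame $(x,J'x)$. By the Poincaré-Hopf theorem, its winding number is $\pm\chi(\Sigma)$. This is odd, since $\Sigma$ is orientable with one boundary circle.

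The loop $C$ is defined by $\mathrm dH_{x(\theta)}e^{\theta J'}=C(\theta)\,\mathrm dH_{x(0)}$. The flow fixes $u$ and the two quadratic components of $H$. It multiplies $R$ and $K$ on the right by the rotation through $2\theta$ about $e_3$. By (9), $C$ is a product of two loops, each conjugate to a full turn in a plane. One comes from $R^\top$ and one from $(K_{11},K_{12})$. So $C$ is contractible, and
$$\tilde A(\partial y)=-\exp(\pi J')\,\tilde A(y). \tag{11}$$

Finally, the orthogonal complex structures $J$ and $J'$ both induce the product orientation of $\mathbb R^4\oplus\mathbb R^4$. For $J'$, the same orientation occurs on both factors. For $J$, interleaving the two bases takes six transpositions and four sign changes. Hence they are conjugate in $\mathrm{SO}(8)$. The element $\exp(\pi J)$ covers $-I$ and is central, so it equals $\exp(\pi J')$. Equations (10) and (11) contradict each other. ∎

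## APPENDIX E: THE SPATIAL LOWER BOUNDS

**Coplanar anchors need ten links.** Let $m\le9$. Place the anchors in the plane $a_3=0$, and put $s^1=0$. The forms $(a_1k_1+a_2k_2+\gamma)\cdot s$, with $k_1,k_2,\gamma\in\mathbb R^3$, make up a 9-dimensional space and vanish on the first link. So a nonzero one lies in $L$. It stays in $L$ when we add $a_3(y\cdot s+\eta)$, for any $y$ and $\eta$.

If $k_1=k_2=0$, take $y=0$ and $\eta=\|\gamma\|$, and apply Lemma 1(a).

Otherwise, rotate about $e_3$ and rescale so that $\|k_1\|=1$ and $k_2=cn$, with $0\le c\le1$ and a unit vector $n\perp k_1$. If $c=0$, choose $n$ so that $\gamma\in\operatorname{span}(k_1,n)$. Take $y=\sqrt{1-c^2}\,n$. Then $K$ has singular values $1,1,0$, with $u_3=\pm c$ and $u'\perp k_1,n$. Moreover $\varphi=\eta u_3+h$.

If $h=0$, take $\eta=0$, which gives $\varphi=\psi=0$. If $h\neq0$, then $c>0$, and $\eta=-h/u_3$ gives $\varphi=0$. In both cases Lemma 1(b) yields a singular form. ∎

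**Every observable design needs nine links.** Suppose an observable design has $m\le8$. Then
$$\dim L_0+\dim L_1\ge8 .$$
By the preceding bound, neither the anchors nor the tags are coplanar. So $B\mapsto\beta$ and $B\mapsto\gamma$ are both injective on $L_0$.

*Step 1: $\dim L_0\le2$.* Otherwise, after a translation, $a^k=As^k$ for a matrix $A$. Let $\sigma$ be its middle singular value. The quadratic form of $A^\top A-\sigma^2I$ vanishes on some plane $e^\perp$. On that plane, $A$ agrees with $\sigma R$ for some $R\in\mathrm{SO}(3)$. Hence $A=\sigma R+ne^\top$ for some $n$. Choose $\omega\ne0$ with $\omega\times n=0$. Then $(As-Rs)\cdot(\omega\times Rs)=0$ for all $s$, so the pose $(R,0)$ is singular.

*Step 2: $\dim L_1\le6$.* Fix a linear map $K\mapsto B_K$ from $\mathbb R^{3\times3}$ to $L$ such that $B_K$ has matrix $K$ whenever $K\in L_1$. For $z\in V$, evaluate $\varphi$ and $\psi$ using $K(z),u(z),u'(z)$ and the coefficients $\beta,\gamma,\delta$ of $B_{K(z)}$. Then $\psi$ is odd and $\varphi$ is twisted.

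If $\dim L_1\ge7$, two linear functionals of $K$ cut out $L_1$. Together with $\psi$, they form an odd map to $\mathbb R^3$. Lemma 3(b) gives a point with $K\in L_1$ and $\varphi=\psi=0$. Its form is singular, a contradiction.

*Step 3: the case $\dim L_0=2$, $\dim L_1=6$.* Translate so that the first link is $(0,0)$. Then $\delta=0$ on $L$. By Lemma 1(a), and after exchanging anchors and tags if needed, $\|\beta\|>\|\gamma\|$ on $L_0\setminus\{0\}$. Let $e,e'$ be unit normals of the planes $\beta(L_0)$ and $\gamma(L_0)$. Choose a basis $b_1,b_2$ of $L_0$, and choose $B_K$ as in Step 2.

The set $S=\{z\in V:K(z)\in L_1\}$ is the common zero set of three odd functions. We construct a fourth with finitely many zeros on $S$.

For $z\in S$, put
$$p_0=\beta(B_K)\cdot u,\quad p_0'=\gamma(B_K)\cdot u',\quad p=(\beta(b_i)\cdot u)_{i=1,2},\quad p'=(\gamma(b_i)\cdot u')_{i=1,2}.$$
The scalars $p_0,p_0'$ are twisted. The vectors $p,p'$ are fixed by $r$ and negated by $\kappa$. For $c\in\mathbb R^2$, the form $B_{z,c}=B_K+c_1b_1+c_2b_2$ lies in $L$ and has
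$$\varphi=p_0+p_0'+c\cdot(p+p'),\qquad h=p_0'+c\cdot p'.$$
Observability and Lemma 1(b) give
$$\varphi=0\ \Longrightarrow\ h=0\ \text{ and }\ \psi\neq0. \tag{12}$$

The function
$$f_a=(u\cdot e)\,\big((p_0'p-p_0p')\cdot p\big)$$
is odd and continuous on $S$. Where $p+p'\neq0$, put
$$c(z)=-\frac{(p_0+p_0')(p+p')}{\|p+p'\|^2},\qquad f_b=\|p+p'\|\operatorname{sign}\psi(B_{z,c(z)}),$$
and put $f_b=0$ elsewhere on $S$. The form $B_{z,c(z)}$ has $\varphi=0$, and it changes sign under both $r$ and $\kappa$. By (12), $f_b$ is continuous and odd. We examine $f_a+f_b$ in three cases.

*Case 1: $p+p'\ne0$.* By (12), the affine function $h$ of $c$ vanishes on the line $\varphi=0$, so it is a multiple of $\varphi$. Thus $(p_0,p)$ and $(p_0',p')$ are linearly dependent. Hence $f_a=0$, while $f_b\neq0$.

*Case 2: $p'=-p\neq0$.* Now $\varphi$ is constant in $c$ and $h$ is not, so (12) forces $p_0+p_0'\ne0$. Also $u\cdot e\ne0$. Otherwise $u=\beta(b)$ for some $b\in L_0$, and
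$$0=\beta(b)\cdot u+\gamma(b)\cdot u'\ge1-\|\gamma(b)\|>0 .$$
Hence $f_a=(u\cdot e)(p_0+p_0')\|p\|^2\neq0$, while $f_b=0$.

*Case 3: $p=p'=0$.* We show that there are finitely many such points. They satisfy $u=\pm e$ and $u'=\pm e'$. At each one, choose $c$ so that $\beta(B_{z,c})$ is a multiple of $e$. Then $\beta^\top K=0$, so $\psi=0$. By (12), $p_0+p_0'\neq0$.

The conditions $u=\pm e$, $u'=\pm e'$ define four circles in $V$, each an orbit of $e^{\theta J}$. Along each, $K=K_1\cos2\theta+K_2\sin2\theta$ for fixed matrices $K_1,K_2$. Each circle therefore meets $S$ in a finite set or lies in $S$. If it lay in $S$, the function $p_0+p_0'$ would vanish somewhere on it, because it changes sign under $e^{\pi J/2}$. This was just excluded.

So $f_a+f_b$ has finitely many zeros on $S$. Extend it to $V$ by Tietze's theorem, and average with signs over $\mathbb D$ to make the extension odd. Together with the three functions defining $S$, it contradicts Lemma 3(a). This completes the proof of Theorem 2. ∎

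## APPENDIX F: PROOF OF THEOREM 3

(a) Pairs consisting of a pose and a unit velocity field have dimension $d(d+1)-1$. Each gives a nonzero form, whose vanishing imposes one condition on every link. The unobservable designs thus form a semialgebraic set of dimension at most $d(d+1)-1+m(2d-1)$. This is less than $2dm$.

(b) In each listed case, the links of almost every design affinely span $\mathbb R^{2d}$, so $L_0=0$. For $(2,5)$, we have $\dim L\ge2$. The homogeneous cubic equation (6) then has a nonzero solution in $L$, which is singular.

For $(3,10)$, consider the 11-dimensional manifold
$$\mathcal C=\{(z,\beta,\gamma,\delta)\in V\times\mathbb R^7:\varphi=0\}.$$
Each point defines a form with $K=K(z)$. Let $\mathcal C'\subset\mathcal C$ be the open set where $\psi\ne0$. Let $\mathcal C''\subset\mathcal C'$ be the 10-dimensional submanifold where $h=0$.

At a critical point $(a,s)$ of such a form, $Ks=-\beta$ and $K^\top a=-\gamma$. Since $K^\top KK^\top=K^\top$, the value of the form there is $\psi$. So zero is a regular value of every form in $\mathcal C'$. By parametric transversality, for almost every design, the ten link equations cut out a 1-manifold in $\mathcal C'$ and a discrete set in $\mathcal C''$.

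Suppose such a design, with $L_0=0$, is observable. Then $\dim L_1\ge6$. Apply Lemma 3(b) to three functionals defining $L_1$ and the function $\varphi$ of Appendix E, Step 2. This gives a solution of the link equations in $\mathcal C$. By Lemma 1(b), all solutions in $\mathcal C$ lie in $\mathcal C''$. A nonempty 1-manifold would thus be discrete, a contradiction.

Adding a link preserves observability, so Fubini's theorem gives the case $(3,9)$.

(c) Add the links $(e_2,0)$ and $(e_3,0)$ to Example 2. This makes $L_0=0$. Suppose unobservable designs converge to this design. A subsequence of their normalized singular forms converges to a nonzero $B\in L$, necessarily with $K\ne0$. Passing to the limit, $K=[\omega]_\times R$ and (2) holds. Appendix C excludes this. So a neighborhood of the design is observable.

For the other open set, take a point of $\mathcal C$ with form $B=a\cdot(e_3\times s)+a_3-s_3$. It has $h\neq0$. The map $z\mapsto K(z)$ has finite fibers and is equivariant for a transitive group action, so it is an immersion. Hence the tangent space of $\mathcal C$ at this point is an 11-dimensional space $\mathcal T$ of forms. Since $\|K\|$ is constant on $\mathcal C$, we have $B\notin\mathcal T$.

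The set $B=0$ is a graph that gives $a_3$ as a polynomial in the other coordinates. Every form vanishing on it is therefore a multiple of $B$. So we can choose eleven links on it whose evaluations are independent on $\mathcal T$. By the implicit function theorem, every nearby design has a solution in $\mathcal C$ with $h\neq0$. It is unobservable by Lemma 1(b). ∎

## APPENDIX G: PROOF OF THEOREM 4

(a) Let $N$ have rows $n^k$, and let $\Pi$ be the orthogonal projection onto its range. The smallest singular value of $N$ is at least $\mu\sqrt m$.

For $d=3$, $z\in V$ and $\beta\in\mathbb R^3$, consider
$$B(a,s)=a^\top Ks+\beta\cdot a-(\beta\cdot u)(u'\cdot s).$$
By (1), this is singular at the pose $(R,\beta\times u)$, with $\omega=u$ and $v=(\beta\cdot u)u$.

After division by $\|a^k\|$, the link equations read $y(z)+N_z\beta=0$. Here $y_k=(n^k)^\top Ks^k$, and $N_z$ has rows $n^k-u\,(u'\cdot s^k)/\|a^k\|$. The vector $y$ is odd and $N_z$ is $\mathbb D$-invariant. Moreover,
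$$\|y\|\le b\sqrt m,\qquad \|N_z-N\|\le\mu\sqrt m/2 .$$
So $\Pi(y+N_z\beta)=0$ has a unique solution $\beta(z)$. It is continuous and odd, with norm at most $2b/\mu$. The remaining residual is an odd map into a space of dimension $m-3\le4$. It has a zero by Lemma 3(a).

For $d=2$, use $B=a^\top Ks+\beta\cdot a$ with $K\in\mathrm{SO}(2)$. It is singular at a pose with $\|t\|=\|\beta\|$. The same elimination, with $N_z=N$, gives $\|\beta\|\le b/\mu$. It leaves at most one homogeneous linear equation in $K$, which has a solution.

(b) Take $a^k=\lambda\nu^k$. As $\lambda\to\infty$, the function $(\|a^k\|^2-\rho_k^2)/(2\lambda)$ converges to $y_k=\nu^k\cdot(Rs^k+t)$ in $C^1$ on compact sets. It suffices to make $y$ an injective immersion with directions $\nu^k$ that span $\mathbb R^d$. The tags can be rescaled to have norm at most $b$.

In the plane, take $(\nu,s)=(e_1,0),(e_2,0),(e_1,e_1),(e_2,e_1)$. These give $t$ and $Re_1$.

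In space, take
$$(e_1,e_1),\ (e_2,e_2),\ (e_3,e_3),\ (e_1,e_1+e_2),\ (e_2,e_1+e_2),\ (e_3,e_2+e_3),$$
$$((1,0,2),\,e_1+e_3),\qquad ((3,-1,-2),\,0).$$
The combinations $y_4-y_1$, $y_5-y_2$, $y_7-y_1-2y_3$ and $3y_1-y_2-2y_3-y_8$ are the four functionals in (7), evaluated at $R$. Also $y_6-y_3=R_{32}$.

Every tangent vector of SO(3) has the form $[\omega]_\times R$. So does every difference of rotations, since it can be written $QR-Q^\top R$. Suppose all five functionals vanish on such a matrix. By Lemma 2, it is (8) with $c_0=c_3=c_4=0$. Equality of its two singular values gives $c_1^2+4c_2^2=c_2^2$, so the matrix is zero. The five functionals therefore embed SO(3), and $y_1,y_2,y_3$ then give $t$. ∎

## APPENDIX H: PROOF OF THEOREM 5

Put $\epsilon=\|\bar\rho-\rho(X^o)\|=O_p(T^{-1/2})$. The map $\rho$ is continuous, proper and injective. By Theorem 1, it is a smooth immersion near $X^o$. Hence, whenever the right side is small enough,
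$$\operatorname{dist}(X,X^o)\le C\|\rho(X)-\rho(X^o)\|. \tag{13}$$
In particular, $\hat X_{\rm ML}-X^o=O(\epsilon)$.

Let $\Lambda$ be the Jacobian of $\rho$ and $W=\operatorname{diag}(\sigma_k^{-2})$. At $X^o$, the matrix $F=\Lambda^\top W\Lambda$ is invertible. The normal equations give
$$\hat X_{\rm ML}-X^o=F^{-1}\Lambda^\top W(\bar\rho-\rho(X^o))+O(\epsilon^2),$$
which proves the stated limit.

Let $X$ be at a small distance $\Delta$ from $\hat X_{\rm ML}$. The normal equations imply $\Lambda(X)^\top W(\bar\rho-\rho(\hat X_{\rm ML}))=O(\epsilon\Delta)$. By Taylor's theorem, a Gauss-Newton step from $X$ therefore ends at distance $O(\Delta^2+\epsilon\Delta)$ from $\hat X_{\rm ML}$. Formula (4) has error $O(\epsilon)$, so one step reaches $O(\epsilon^2)$. For Algorithm 1, it suffices to prove an initial error $O(\epsilon^{1/16})$, since five steps then reach $O(\epsilon^2)$.

The function $\|a-Xs\|^2-\|a\|^2-\|s\|^2$ is a form with $K=-2R$. The functionals in (7) vanish on $L$, so they are linear combinations of evaluations at the links. Hence
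$$\alpha=\tfrac14(R_{21}-R_{12}),\quad \alpha'=\tfrac14(R_{21}+R_{12}),\quad \eta=\tfrac12(3R_{11}-R_{22}-2R_{33})$$
are affine functions of $\Phi$, and are estimated with error $O(\epsilon)$.

The three quadrics in (5) and $\sum q_i^2$ have no common nonzero complex root. This follows by checking the four cases of $q_0q_3=q_1q_2=0$. They form a homogeneous system of parameters, so $\mathbb C[q]$ is free of rank 16 over the ring they generate. For all data, there are thus 16 solutions $q^{(j)}$, counted with multiplicity.

Let $q^o$ be a quaternion of the true rotation. For a linear functional $\ell$, the product $\prod_j\ell(q^o-q^{(j)})$ is the determinant of multiplication by $\ell(q^o-q)$ in this module. It is polynomial in $\ell$ and the data, and vanishes at the exact data. It is therefore $O(\epsilon)$, uniformly for $\|\ell\|\le1$. By compactness and homogeneity, there is $c>0$ with
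$$\max_{\|\ell\|\le1}\prod_{j=1}^{16}|\ell(v_j)|\ge c\prod_{j=1}^{16}\|v_j\|\qquad\text{for all }v_j\in\mathbb C^4 .$$
So some $q^{(j)}$ lies within $O(\epsilon^{1/16})$ of $q^o$.

For every $R$, the points $a^k-Rs^k$ affinely span $\mathbb R^3$. Otherwise some pose $(R,t)$ would be singular under a pure translation. Step 3 of the algorithm is therefore smooth in $R$ and the data, and exact without noise. One candidate thus has range residual $O(\epsilon^{1/16})$. The selected candidate has no larger cost, so (13) gives the required initial error. ∎
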